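\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,url,bm,cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Dec}{Dec}
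\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\Var}{Var}

\title{A Sharp Threshold for Linear Sketching under Modular Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hosseini, Lovett and Yaroslavtsev showed that a streaming algorithm which tolerates $\Omega(n^2\log p)$ updates modulo $p$ to an $n$-dimensional vector can be replaced by a linear sketch. We determine how far the number of updates can be lowered, for Boolean functions and a fixed modulus $p\ge 2$, when a polynomial loss in space is allowed. The answer is $(2-2/p)n$, up to lower order terms. For every fixed small $\eps>0$, we construct total functions which have polylogarithmic space randomized algorithms on streams of length $(2-2/p-\eps)n$, but require linear sketches of dimension $n^{1-\eps}$. Conversely, every $c$-bit algorithm for streams of length $(2-2/p+\eps)n$ yields a linear sketch of dimension $(cp/\eps)^{O(1)}$. In particular, $(1+\eps)n$ updates suffice for binary data.
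\end{abstract}

\section{Introduction}
Most algorithms for dynamic data streams store a few random linear functions of their input. Several theorems explain this by converting an arbitrary streaming algorithm into such a linear sketch. They assume that the algorithm is correct on streams in which many updates cancel, and the number of updates that they need determines which algorithms they apply to. For updates modulo $p$, Hosseini, Lovett and Yaroslavtsev~\cite{HLY19} brought this number down from triply exponential in the dimension $n$ to $O(n^2\log p)$.

In this paper we find the point at which this progress must stop. We construct an example which rules out any efficient conversion below $(2-2/p)n$ updates, and we prove that the constant $2-2/p$ is the right one.

\paragraph{Streams and sketches.}
Let $p\ge2$ be an integer, not necessarily prime. As in~\cite{HLY19}, an update adds an arbitrary element of $\Z_p$ to one coordinate of a vector in $\Z_p^n$, which is initially zero. Let $f$ be a Boolean function defined on $\Z_p^n$ (a \emph{total} function) or on a subset of it (a \emph{partial} function).

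\begin{definition}
A \emph{$c$-bit streaming algorithm} is a distribution over deterministic automata with at most $2^c$ states, which read updates and output a bit determined by their final state. It computes $f$ on streams of length $L$ with success probability $q$ if, for every sequence of at most $L$ updates whose sum $z$ is in the domain of $f$, it outputs $f(z)$ with probability at least $q$.

A \emph{linear sketch} of dimension $k$ is a distribution over pairs $(\Lambda,h)$, where $\Lambda:\Z_p^n\to\Z_p^k$ is linear and $h:\Z_p^k\to\{0,1\}$. It computes $f$ with success probability $q$ if $\Pr[h(\Lambda z)=f(z)]\ge q$ for every $z$ in the domain of $f$.
\end{definition}

Thus both models are non-uniform and have free randomness. An algorithm that wants to count its updates pays for the counter. A sketch of dimension $k$ gives a $k\lceil\log p\rceil$-bit algorithm for streams of any length.

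\paragraph{A separation for short streams.}
Our first result is an almost maximal separation.

\begin{theorem}\label{thm:lower}
Fix $p\ge2$ and $0<\eps\le1/4$. For infinitely many $n$ there is a total function $f:\Z_p^n\to\{0,1\}$ such that:
\begin{enumerate}
\item[(i)] An algorithm with $(\log n)^{O_{p,\eps}(1)}$ bits computes $f$ on streams of length $(2-2/p-\eps)n$ with success probability $2/3$.
\item[(ii)] Every linear sketch which computes $f$ with success probability $2/3$ has dimension at least $n^{1-\eps}$. This holds even if the sketch only has to be correct on inputs that such streams can produce.
\end{enumerate}
\end{theorem}

Every input can be produced by $n$ updates. So for $p\ge3$ the separation survives a linear number of redundant updates, chosen and ordered adversarially. For example, modulo $64$ it holds for streams of length $1.96n$.

\paragraph{A matching simulation.}
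Our second result shows that the stream length in \Cref{thm:lower} is optimal, even among partial functions.

\begin{theorem}\label{thm:upper}
Let $p\ge2$, $c\ge1$ and $\eps,\eta\in(0,1)$, and let $f$ be a total or partial Boolean function on $\Z_p^n$. Suppose that a $c$-bit algorithm computes $f$ on streams of length $(2-2/p+\eps)n$ with success probability $q$. Then a linear sketch of dimension $(cp/(\eps\eta))^{O(1)}$ computes $f$ with success probability $q-\eta$.
\end{theorem}

The exponent is an absolute constant, which we have not optimized, and the bound does not depend on $n$. The loss is polynomial in $c$ and $p$, whereas~\cite{HLY19} obtain dimension $O(c)$ from their much longer streams.

\paragraph{Binary data.}
For $p=2$ the threshold is $n$, which is the number of updates needed just to write down the all-ones vector. Hence any algorithm for XOR streams which tolerates one percent more updates than this is, up to a polynomial, a linear sketch. Kannan, Mossel, Sanyal and Yaroslavtsev~\cite{KMSY18} conjectured that $\F_2$-sketches are near-optimal for two-player one-way communication, and observed that this would make them near-optimal for streams of length $2n$. \Cref{thm:upper} gives the streaming consequence with a polynomial loss, at about half of that length. It makes no claim about two-player protocols.

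\paragraph{Techniques.}
The threshold is the typical length of the stream which inserts a uniform vector $x$ and then inserts $z-x$. Neither half of this stream reveals anything about $z$. If the stream is noticeably shorter, then each half has more than a $1/p$ fraction of zeros, and so each half is correlated with $z$. For \Cref{thm:lower} we let $z$ encode a table and an address in a locally list-decodable code. The algorithm decodes the address from the first half, and then decodes the addressed entry from the second half. A linear sketch has no such second round. We make the function total by appending certificates that a linear sketch can check.

For \Cref{thm:upper} we use the two-part stream above, with $x$ split at random among many players, and we spend the remaining $\eps n$ updates on sparse noise. A variant of the argument of~\cite{HLY19} shows that this noise makes the algorithm behave like a low degree polynomial, modulo a small group of characters. By Markov's inequality for polynomials, we may then add a little \emph{independent} noise, which the algorithm never sees.

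This noise is far too weak to mix over a subgroup, so the rest of the proof is different. We use the noise to hide one player at a time. Once hidden, a player gives only a weak signal about $z$, which is captured by sampling characters from a distribution determined by the transcript. These characters form the sketch. We then draw a second input $z'$ with the same sketch as $z$, and replace $z$ by $z'$ one player at a time, reusing the same noise in every step.

\paragraph{Previous work.}
Conversions of streaming algorithms into sketches over the integers were given by Ganguly~\cite{G08}, Li, Nguyen and Woodruff~\cite{LNW14}, and Ai, Hu, Li and Woodruff~\cite{AHLW16}. Recently Jiang, Liu and Yu~\cite{JLY26} obtained one for streams of polynomial length, by Fourier analysis over the integers. For randomized algorithms under adversarial modular updates, the shortest length that we know of in the literature is that of~\cite{HLY19}.

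The closest separations are due to Kallaugher and Price~\cite{KP20}. They concern promise problems over the integers, where either the intermediate vectors are restricted or the stream is much shorter than the dimension. The idea of learning a pointer while the updates it points to are still arriving comes from their work. They also show that $n+O(c)$ updates suffice for \emph{deterministic} algorithms for total functions on $\Z^n$. By \Cref{thm:lower}, the analogous statement fails for randomized algorithms modulo any $p\ge3$.

Our example uses the local list decoder of Sudan, Trevisan and Vadhan~\cite{STV01} and the fully linear proofs of Boneh et al.~\cite{BBCGI19}. Wang and Wu~\cite{WW26} used such proofs to make a communication problem total. Our simulation uses the level-$d$ inequality of Keller, Lifshitz and Marcus~\cite{KLM23}, a density restoring partition as in~\cite{GPW17}, and the conditioning argument known as pinning or correlation rounding~\cite{M08,RT12}. Sketching by Fourier sampling appears in~\cite{MO09}.

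\paragraph{Notation.}
Random variables are bold, $\log$ is binary, and $|x|$ is the Hamming weight. For $\gamma\in\Z_p^n$ put $\chi_\gamma(x)=e^{2\pi \mathrm{i}\ip{\gamma,x}/p}$ and $\widehat g(\gamma)=\E_x\, g(x)\overline{\chi_\gamma(x)}$. Names of parameters are local to each section.

\section{Separation below the threshold}\label{sec:lower}
In this section, hidden constants may depend on $p$ and $\eps$.

\subsection{The function}
We need the following case of the construction in~\cite{BBCGI19}.

\begin{lemma}\label{lem:cert}
Let $\ell$ be a fixed prime, and let $E:\{0,1\}^k\to\{0,1\}^{k'}$ be computed by a NAND circuit with $s\ge2$ nodes, including inputs. There is a map $\pi:\{0,1\}^k\to\F_\ell^{O(s\log s)}$ and an $\F_\ell$-linear sketch of dimension $O(\log s)$ which always accepts the vectors $(E(t),\pi(t))$, and accepts any other vector with probability at most $1/2$.
\end{lemma}

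\begin{proof}
Give each node a variable in $\F_\ell$. Impose $t\cdot t=t$ at an input $t$, and $u\cdot v=1-w$ at a gate $w$ with inputs $u,v$. We get $s$ equations $\alpha_j\beta_j=\gamma_j$ between affine forms, whose solutions are exactly the computations of the circuit. Fix distinct points $\tau_1,\ldots,\tau_s$ in an extension field of size between $4s$ and $4\ell s$. Let $A,B$ be the polynomials of degree less than $s$ with $A(\tau_j)=\alpha_j$ and $B(\tau_j)=\beta_j$. The certificate $\pi(t)$ lists the node values and the $2s-1$ coefficients of $C=AB$.

A vector has the required form if and only if its first part matches the output nodes, $C(\tau_j)=\gamma_j$ for all $j$, and $C=AB$. The first two conditions are affine equations over $\F_\ell$, and we test a random combination of them. We test the third at a random point, where $A,B,C$ are each given by $O(\log s)$ affine forms.
\end{proof}

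\paragraph{The code.}
Let $\kappa=\lceil4/\eps\rceil$, let $m$ be a large power of two, and put $h=m^\kappa$ and $Q=m^{\kappa+3}=2^b$. Identify $\F_Q$ with $\{0,1\}^b$, and let $H\subset\F_Q$ consist of the $h$ strings supported on the first $\log h$ positions. A \emph{table} is a function $T:H^m\to\{0,1\}$, and an \emph{address} is a point $a\in H^m$. Let $P_T$ be the polynomial of individual degree less than $h$ which extends $T$. For $v\in\F_Q^m$ define the symbol
$$
\sigma_v=\sigma_v(T,a)=\big(P_T(v),\ip{a,v}\big)\in\F_Q^2=\{0,1\}^{2b}.
$$
The maps $T\mapsto(P_T(v))_v$ and $a\mapsto(\ip{a,v})_v$ have circuits of size $Q^m m^{O(1)}$; for the first, extend one variable at a time. For each prime $\ell\mid p$, let $\pi_\ell(T)$ and $\pi'_\ell(a)$ be their certificates from \Cref{lem:cert}.

\paragraph{Valid inputs.}
An input $z\in\Z_p^n$ has a \emph{main part}, and one \emph{certificate region} for each prime $\ell\mid p$. The main part has a block $z_v:\Z_p^{2b}\times[M]\to\Z_p$ for each $v\in\F_Q^m$. We choose $M=m^{O(1)}$ so that the main part has at least $(1-\eps/4)n$ coordinates. Then each block has size $m^{O(1)}$, and $n=Q^m m^{O(1)}$. In particular $m\le\log n$.

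Say that $z$ is \emph{valid with content $(T,a)$} if:
\begin{enumerate}
\item[(V1)] There are $s_v\in\Z_p^{2b}$ such that $z_v(\rho,i)=\ip{s_v,\rho}$ for all $v,\rho,i$.
\item[(V2)] Modulo each prime $\ell\mid p$, we have $s_v\equiv\sigma_v(T,a)$ for all $v$, and the region of $\ell$ is congruent to $(\pi_\ell(T),\pi'_\ell(a))$.
\end{enumerate}
The content of a valid input is unique. Define $f(z)=T(a)$ for valid $z$, and $f(z)=0$ otherwise.

\subsection{Proof of \Cref{thm:lower}}
We start with (ii). Take $s_v=\sigma_v(T,a)$, and lift the certificates to $\{0,\ldots,\ell-1\}$. This gives a valid input of the form $Z(T)+Z'(a)$. At least a $1/p$ fraction of each block is zero, so the weight of this input is at most $(1-1/p+\eps/4)n\le(2-2/p-\eps)n$. Hence a permitted stream produces it.

Suppose that a sketch of dimension $k$ is correct on these inputs. A player holding $T$ can send the sketch of $Z(T)$ to a player holding $a$, who then computes $T(a)$. The index function on $h^m$ bits has public-coin one-way complexity $\Omega(h^m)$~\cite{KNR99}. So $k=\Omega(h^m)=n^{\kappa/(\kappa+3)-o(1)}$, which exceeds $n^{1-\eps}$ for large $m$.

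For (i) we need two claims.

\begin{claim}\label{cl:valid}
A linear sketch of dimension $m^{O(1)}$ decides validity with error at most $1/16$.
\end{claim}

\begin{proof}
Read $s_v$ from the entries $z_v(e_j,1)$. Then (V1) is a system of linear equations over $\Z_p$, and we test a random combination of them. For each prime $\ell\mid p$ we run the two tests of \Cref{lem:cert}, lifting their linear forms to $\Z_p$. If all the conditions tested so far hold, then (V2) holds for each $\ell$ with some content $(T_\ell,a_\ell)$. By the Schwartz--Zippel lemma, distinct contents have distinct symbols at a fraction at least $1-mh/Q\ge1/2$ of the points. So we also read $s_v$ at a random $v$, and check that it reduces to the same binary string modulo every $\ell$. Valid inputs always pass, and others fail with probability at least $1/2$. Repeat four times.
\end{proof}

Put $\theta=\eps/15$. Choose $\bu,\bu'\in\F_Q^m$ and $\bm\tau\in\F_Q\setminus\{0\}$ uniformly and independently. For $t\in\F_Q^m$ define the curve
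$$
\psi_t(\lambda)=t+\lambda(\bu-t)/\bm\tau+\lambda(\lambda-\bm\tau)\bu' .
$$
It satisfies $\psi_t(0)=t$ and $\psi_t(\bm\tau)=\bu$.

\begin{claim}\label{cl:dec}
There is a procedure $\Dec(x,t,\sigma)$, which reads only the blocks of $x$ on $\psi_t$, with the following property. Suppose that $z$ is valid with symbols $(\sigma_v)$, and that $x$ agrees with $z$ on at least a $1/p+3\theta$ fraction of the main part. Then for every fixed $t$,
$$
\Pr[\Dec(x,t,\sigma_{\bu})\ne\sigma_t]=O(1/m^2).
$$
\end{claim}

\begin{proof}
Let $\cL_v$ be the set of $\sigma\in\{0,1\}^{2b}$ for which there is $s\in\Z_p^{2b}$, congruent to $\sigma$ modulo each prime dividing $p$, such that $x_v(\rho,i)=\ip{s,\rho}$ on at least a $1/p+\theta$ fraction of the block. By averaging, $\sigma_v\in\cL_v$ for at least a $2\theta$ fraction of the points $v$.

We check that $|\cL_v|\le p/\theta^2$. For $j\in\Z_p$ put $G_j(\rho)=\E_i\, e^{2\pi\mathrm{i} jx_v(\rho,i)/p}$. The agreement of $x_v$ with $\ip{s,\cdot}$ equals $\frac1p\sum_j\widehat{G_j}(js)$. If this is at least $1/p+\theta$, then $|\widehat{G_j}(js)|\ge\theta$ for some $j\ne0$. By Parseval's identity there are at most $p/\theta^2$ such pairs $(j,js)$. Each pair determines $s$ modulo $p/\gcd(p,j)>1$, hence modulo some prime, and so it determines $\sigma$.

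A \emph{candidate} is a pair $G$ of univariate polynomials of degree at most $2mh$ such that $G(\lambda)\in\cL_{\psi_t(\lambda)}$ for at least $\theta(Q-1)$ nonzero $\lambda$. The procedure outputs $G(0)$ for a candidate with $G(\bm\tau)=\sigma$, or a default value if there is none.

Distinct candidates agree on at most $2mh$ points. Hence $k$ candidates cover at least $k\theta(Q-1)-k^2mh$ of the at most $(Q-1)p/\theta^2$ pairs $(\lambda,\sigma')$ with $\lambda\neq0$ and $\sigma'\in\cL_{\psi_t(\lambda)}$. Since $Q/(mh)=m^2$ is large, there are fewer than $\lceil2p/\theta^3\rceil$ candidates.

The two non-constant coefficients of $\psi_t$ are jointly uniform and independent of $\bm\tau$. So the points $\psi_t(\lambda)$, for $\lambda\ne0$, are uniform and pairwise independent. By Chebyshev's inequality, $\lambda\mapsto\sigma_{\psi_t(\lambda)}$ is a candidate except with probability $O(1/Q)$. Given the curve, another candidate agrees with it at $\bm\tau$ with probability $O(mh/Q)$.
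\end{proof}

Let $L=(2-2/p-\eps)n$. Let $x$ be the sum of the first $\lfloor L/2\rfloor$ updates, or of all of them if there are fewer. Let $y=z-x$ be the sum of the rest. Each of $x,y$ has weight at most $L/2+1$, so its number of zeros in the main part is at least
$$
(1-\eps/4)n-L/2-1=(1/p+\eps/4)n-1\ge(1/p+3\theta)n.
$$
Where one of them is zero, the other agrees with $z$. So if $z$ is valid then \Cref{cl:dec} applies to both.

The algorithm maintains a counter, the sketch of \Cref{cl:valid}, and the block $z_{\bu}$. In addition it does the following.
\begin{enumerate}
\item During the first part it stores the blocks of $x$ on the curves $\psi_{e_1},\ldots,\psi_{e_m}$.
\item When the first part ends, it forms a guess $a^\sigma\in\F_Q^m$ for each $\sigma\in\F_Q^2$. The $i$-th entry of $a^\sigma$ is the second component of $\Dec(x,e_i,\sigma)$.
\item During the second part it stores the blocks of $y$ on the $Q^2$ curves $\psi_{a^\sigma}$.
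\item At the end, it outputs $0$ if the validity test fails. Otherwise it reads $\sigma=\sigma_{\bu}$ from $z_{\bu}$, and outputs $1$ if and only if the first component of $\Dec(y,a^\sigma,\sigma)$ is $1$.
\end{enumerate}
This takes $m^{O(1)}\le(\log n)^{O(1)}$ bits. On an invalid input the error is at most $1/16$. On a valid input, apply \Cref{cl:dec} to $x$ with the targets $e_1,\ldots,e_m$, and to $y$ with the true address $a$ as the target. With probability $1-O(1/m)$ all these calls succeed. In that case $a^{\sigma_{\bu}}=a$, and the output is $P_T(a)=f(z)$. \qed

\section{Sketching from noisy protocols}\label{sec:noisy}
This section proves the simulation for a communication model with built-in noise. \Cref{sec:upper} reduces streaming to this model.

\subsection{Model}
\paragraph{Noise.}
To sample from the distribution $\cN_\delta$ on $\Z_p^n$, \emph{flag} each coordinate independently with probability $\delta$. Flagged coordinates are uniform and the others are zero. The mean of $\chi_\gamma$ under $\cN_\delta$ is $(1-\delta)^{|\gamma|}$.

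\paragraph{Noisy protocols.}
Let $D$ be a distribution on the domain of $f$. Sample independently an input $\z\sim D$, a uniform $\x\in\Z_p^n$, a uniform vector of \emph{owners} $\bo\in[N]^n$, and $\bv\sim\cN_\delta$. Put $\w=\x-\bv$. Player $j\in[N]$ receives the vector $\x^j$ which equals $\x_i$ where $\bo_i=j$, and is zero elsewhere.

A \emph{noisy protocol} of cost $c$ has a fixed initial message $\m_0$, messages
$$
\m_j=M_j(\m_{j-1},\x^j)\in\{0,1\}^c,\qquad j=1,\ldots,N,
$$
and a fixed linear map $\Lambda:\Z_p^n\to\Z_p^c$. A randomized referee sees $\m_N$, $\Lambda\z$ and $\z-\w$, and outputs a bit.

\begin{theorem}\label{thm:noisy}
For all $c\ge1$, $p\ge2$ and $\delta,\eta\in(0,1/4]$ there is $N\le(cp/(\delta\eta))^{O(1)}$ such that the following holds for all $n,f,D$. If a noisy protocol with $N$ players and cost $c$ outputs $f(\z)$ with probability $q$, then a linear sketch of dimension $(cp/(\delta\eta))^{O(1)}$ outputs $f(\z)$ with probability at least $q-\eta$, where $\z\sim D$.
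\end{theorem}

\subsection{Hiding one player}
For a function $g$ on a finite product probability space, $g^{=d}$ denotes level $d$ of its Efron--Stein decomposition. A subset $A$ of such a space is \emph{global} if, for every $k$, conditioning on the values of any $k$ coordinates increases the measure of $A$ by a factor of at most $2^k$. We use two known inequalities.

\begin{lemma}[{\cite[Theorem 1.5]{KLM23}}]\label{lem:klm}
There is an absolute constant $C$ such that for every global set $A$ of measure $\alpha$ and every $1\le d\le\frac14\log(1/\alpha)$, we have $\|1_A^{=d}\|_2^2\le\alpha^2(C\log(1/\alpha)/d)^d$.
\end{lemma}

For larger $d$ we have $\|1_A^{=d}\|_2^2\le\alpha\le\alpha^22^{O(d)}$. So if $\alpha\ge2^{-b}$ and $b\ge1$, then for an absolute constant $C_1$,
\begin{equation}\label{eq:level}
\|1_A^{=d}\|_2\le\alpha\,(C_1b)^{d/2}\qquad\text{for all }d\ge0.
\end{equation}

\begin{lemma}[{\cite[Chapter 10]{OD14}}]\label{lem:hyper}
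Let $g$ be a polynomial of degree at most $d$ in independent bits of mean $\lambda\le1/2$. Then $\|g\|_s\le(s/\lambda)^{d/2}\|g\|_2$ for all $s\ge2$.
\end{lemma}

This holds for complex $g$ as well, since $\|g\|_s^2\le\|\operatorname{Re}g\|_s^2+\|\operatorname{Im}g\|_s^2$.

Fix a player $j$. We hide her coordinates inside the set
$$
\bR=\{i:\bo_i=j\}\cup\{i:i\text{ is flagged and }\x_i=0\}.
$$
It contains each coordinate independently with some probability $\lambda$, where $\delta/p\le\lambda\le1/2$ if $N\ge4$. It has two useful properties.
\begin{enumerate}
\item[(R1)] The vector $\x^j$ vanishes outside $\bR$, and the inputs of all other players vanish on $\bR$.
\item[(R2)] The vector $\w$ is uniform and independent of $(\bo,\bR)$.
\end{enumerate}
To see (R2), condition on $\bo$, on the flags, and on the flagged entries of $\x$. This determines $\bR$. It leaves $\x_i$ uniform at unflagged coordinates, and $\bv_i$ uniform at flagged ones.

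Let $\mu$ be the law of $\x^j$; we use the same letter for its marginals. It is a product measure in which each nonzero value has probability $1/(pN)$. A \emph{$b$-cell} is a set
$$
\mathcal C=\{x:x_T=u,\ x_{\overline T}\in A\},
$$
where $|T|\le b$ and $A$ is global with $\mu(A)\ge2^{-b}$. For such a cell define
$$
F_R(w)=\frac{\Pr[\x^j_{\overline T}\in A\mid\bR=R,\ \w=w]}{\mu(A)},\qquad
\varphi_{\mathcal C,R}=\frac{F_R}{\widehat{F_R}(0)}.
$$
These functions depend on $w$ only through $w_{R\setminus T}$. By Bayes' rule, $\varphi_{\mathcal C,R}$ is the density of $\w_{R\setminus T}$, relative to the uniform measure, given that $\bR=R$ and $\x^j_{\overline T}\in A$.

The next lemma says that a single distribution over characters, which does not depend on $R$, controls this density for almost every $R$.

\begin{lemma}\label{lem:flat}
Let $b,t\ge1$ and $N\ge C_2\,bt\,(p/\delta)^2$, where $C_2$ is a large absolute constant. For every $b$-cell $\mathcal C$ there is a distribution $\nu_{\mathcal C}$ on $\Z_p^n$ such that, with probability at least $1-2^{1-t}$ over $\bR$, the function $\varphi_{\mathcal C,\bR}$ is defined and
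\begin{equation}\label{eq:flat}
\sum_\gamma\frac{|\widehat{\varphi_{\mathcal C,\bR}}(\gamma)|^4}{\nu_{\mathcal C}(\gamma)}\le128,
\end{equation}
with the convention $0/0=0$.
\end{lemma}

\begin{proof}
View $F$ as a function of the independent pairs $(1_{i\in\bR},\w_i)$. By (R2),
$$
\Pr[\x^j_i\ne0\mid\bR,\w]\le\Pr[\bo_i=j\mid\bR]\le\frac1{\lambda N}.
$$
So for every $g:\Z_p\to\mathbb R$ with $g(0)=0$, two applications of Cauchy--Schwarz give
$$
\Var\big(\E[g(\x^j_i)\mid\bR,\w]\big)\le\frac{\E[g(\x^j_i)^2]}{\lambda N}\le\frac{2\Var g(\x^j_i)}{\lambda N}.
$$
Thus in one coordinate, conditional expectation fixes constants and acts on mean zero functions with norm at most $(2/(\lambda N))^{1/2}$. Its tensor power maps level $d$ to level $d$ with norm at most $(2/(\lambda N))^{d/2}$. With \eqref{eq:level} and our bound on $N$, we get
\begin{equation}\label{eq:decay}
(4t/\lambda)^{d/2}\|F^{=d}\|_2\le\left(\frac{8C_1bt}{\lambda^2N}\right)^{d/2}\le5^{-d}.
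\end{equation}

For fixed $\gamma$, the coefficient $\widehat{F^{=d}_R}(\gamma)$ is a polynomial of degree at most $d$ in the indicator vector of $R$. Also $\sum_\gamma\E|\widehat{F^{=d}_{\bR}}(\gamma)|^2=\|F^{=d}\|_2^2$ by Parseval's identity. Define
$$
a(\gamma)=\big\|\widehat{F_{\bR}}(\gamma)\big\|_{4t}^2,\qquad Z=\sum_\gamma a(\gamma),\qquad\nu_{\mathcal C}=a/Z,
$$
where the norm is over $\bR$. The triangle inequality, \Cref{lem:hyper} and \eqref{eq:decay} give $\sqrt Z\le\sum_{d\ge0}5^{-d}$, so $Z\le2$. Therefore
$$
\Big\|\sum_\gamma|\widehat{F_{\bR}}(\gamma)|^4/\nu_{\mathcal C}(\gamma)\Big\|_t\le\sum_\gamma a(\gamma)^2/\nu_{\mathcal C}(\gamma)=Z^2\le4,
$$
and the sum inside the norm exceeds $8$ with probability at most $2^{-t}$. As $F^{=0}=1$, the same estimates give $\|\widehat{F_{\bR}}(0)-1\|_{4t}\le\sum_{d\ge1}5^{-d}=1/4$. So $\widehat{F_{\bR}}(0)<1/2$ with probability at most $2^{-4t}$. Outside these two events \eqref{eq:flat} holds.
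\end{proof}

\subsection{Proof of \Cref{thm:noisy}}
Define the following in terms of $N$:
$$
\zeta=\frac{\eta}{3N},\qquad b=2c+\lceil\log(1/\zeta)\rceil,\qquad K=2^{2c}\big((2pN)^b+1\big),\qquad t=\lceil\log(2K/\zeta)\rceil.
$$
Then $bt=O((c+\log(N/\eta))^2\log(pN))$. So we can fix $N\le(cp/(\delta\eta))^{O(1)}$ which satisfies the hypothesis of \Cref{lem:flat}.

\paragraph{Refining the transcript.}
Every set $X$ with $\mu(X)\ge2^{-b}$ contains a $b$-cell. Indeed, choose $(T,u)$ to maximize $2^{-|T|}\mu(X\mid x_T=u)$. Comparison with $T=\emptyset$ shows that $|T|\le b$ and that the restricted set has measure at least $2^{-b}$. Comparison with extensions of $(T,u)$ shows that it is global.

For each $j$ and each pair of messages $(m,m')$, remove cells from $\{x:M_j(m,x)=m'\}$ until a \emph{remainder} of measure less than $2^{-b}$ is left. A cell has measure at least $(2pN)^{-b}$, so each player has at most $K$ cells and remainders in total. Let $\bpi_j$ record $(\m_{j-1},\m_j)$ and the part of the corresponding partition which contains $\x^j$. Let $\bpi=(\bpi_1,\ldots,\bpi_N)$. Then $H(\bpi)\le N\log K$. For any possible value $\pi$, the event $\bpi=\pi$ says exactly that each $\x^j$ lies in the part named by $\pi_j$.

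Let $T_j$ and $\nu_j$ be the fixed coordinates and the distribution of the cell named by $\bpi_j$. For a remainder, take $T_j=\emptyset$ and let $\nu_j$ be the point mass at zero. Say that player $j$ is \emph{good} if $\bpi_j$ names a cell which satisfies \eqref{eq:flat} for her set $\bR$. A union bound over all of her remainders and all of her cells gives
\begin{equation}\label{eq:good}
\Pr[\text{player $j$ is not good}]\le2^{2c}2^{-b}+K2^{1-t}\le2\zeta.
\end{equation}

\paragraph{The sketch.}
Given $\bpi$, draw $\bg_1,\bg_2,\ldots$ independently from $\nu_{\bpi}=\frac1N\sum_j\nu_j$. Let $\bS_s$ consist of $\bpi,\bg_1,\ldots,\bg_s$ together with
$$
\Lambda\z,\qquad\z_{T_1\cup\cdots\cup T_N},\qquad\ip{\bg_1,\z},\ldots,\ip{\bg_s,\z}.
$$
Since $(\bpi,\bg_1,\ldots,\bg_s)$ is independent of $\z$, this is the information available to a linear sketch of dimension at most $c+Nb+s$. We choose $s$ so that a little side information does not help to predict a fresh character.

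\begin{claim}\label{cl:pin}
For every integer $u\ge1$ there is $s<u^2$ such that, for $\bS=\bS_s$ and every random variable $\bW$ jointly distributed with $(\z,\bS)$,
$$
\E\sum_\gamma\nu_{\bpi}(\gamma)\Big|\E[\chi_\gamma(\z)\mid\bS,\bW]-\E[\chi_\gamma(\z)\mid\bS]\Big|^2\le\frac{2\big(\log p+I(\bW;\z\mid\bS)\big)}u.
$$
\end{claim}

\begin{proof}
The numbers $h_s=H(\ip{\bg_{s+1},\z}\mid\bg_{s+1},\bS_s)$ are non-increasing and lie in $[0,\log p]$. Pick $s\in\{0,u,\ldots,(u-1)u\}$ with $h_s-h_{s+u}\le(\log p)/u$. Draw the next $u$ characters independently of $(\z,\bS,\bW)$ given $\bpi$, and put $h'=H(\ip{\bg_{s+1},\z}\mid\bg_{s+1},\bS,\bW)$.

Given these characters and $\bS$, their $u$ values on $\z$ have entropy $h_s+\cdots+h_{s+u-1}\ge uh_{s+u}$. Given $\bW$ as well, the entropy is at most $uh'$. The difference is at most $I(\bW;\z\mid\bS)$. Hence
$$
I(\ip{\bg_{s+1},\z};\bW\mid\bg_{s+1},\bS)=h_s-h'\le\frac{\log p+I(\bW;\z\mid\bS)}u,
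$$
and Pinsker's inequality finishes the proof.
\end{proof}

We use the claim with $u=\lceil2^{12}N(\log p+1+N\log K)/\zeta^4\rceil$. The dimension $c+Nb+s$ is then $(cp/(\delta\eta))^{O(1)}$.

\paragraph{Replacing the input.}
Given $\bS$, draw $\z'$ from the conditional law of $\z$, independently of everything else. Note that
\begin{equation}\label{eq:indep}
\text{given $\bpi$, the triple $(\bS,\z,\z')$ is independent of $(\bo,\x,\bv)$ and the flags.}
\end{equation}
For $0\le j\le N$, let $\y^j_i=\z'_i-\w_i$ if $\bo_i\le j$, and $\y^j_i=\z_i-\w_i$ otherwise.

\begin{claim}\label{cl:hybrid}
For every $j\in[N]$, the total variation distance between $(\bS,f(\z),\y^{j-1})$ and $(\bS,f(\z),\y^j)$ is at most $3\zeta$.
\end{claim}

\begin{proof}
Let $\bR$ be the set of player $j$, and let $\bB=\bR\setminus T_j$. Since $\z$ and $\z'$ agree on $T_j$, the vectors $\y^{j-1}$ and $\y^j$ agree outside $\bB$. Put
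$$
\bW=\big(f(\z),\ \bR,\ \y^j_{\overline{\bB}}\big).
$$

We first show that $\bW$ says little about $(\z,\z')$. By \eqref{eq:indep}, $\bR$ is independent of $(\z,\z')$ given $\bS$. Clearly $H(\y^j_{\overline{\bB}}\mid\bS,\bR)\le\E|\overline{\bB}|\log p$. On the other hand, \eqref{eq:indep} and (R2) give
\begin{align*}
H(\y^j_{\overline{\bB}}\mid\bS,\bR,\z,\z')&\ge H(\w_{\overline{\bB}}\mid\bpi,\bo,\bR)\\
&\ge H(\w\mid\bpi,\bo,\bR)-\E|\bB|\log p\ \ge\ \E|\overline{\bB}|\log p-H(\bpi).
\end{align*}
As $f(\z)$ is one bit, $I(\bW;\z,\z'\mid\bS)\le1+N\log K$. Define
$$
\Delta(\gamma)=\big|\E[\chi_\gamma(\z)-\chi_\gamma(\z')\mid\bS,\bW]\big|^2\le4.
$$
The pairs $(\z,\bS)$ and $(\z',\bS)$ have the same law. Applying \Cref{cl:pin} to both, we obtain
\begin{equation}\label{eq:delta}
\E\sum_\gamma\nu_{\bpi}(\gamma)\Delta(\gamma)\le\frac{8(\log p+1+N\log K)}u\le\frac{\zeta^4}{512N}.
\end{equation}

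Next we identify the two laws on $\bB$. Condition on $\bS$, $\z=z$, $\z'=z'$, $\bR=R$, and on $(\bo_i,\x_i,\w_i)$ for all $i\notin\bB$. This determines $\bW$. Suppose that player $j$ is good, with cell $\mathcal C$ and global set $A$, and write $\varphi=\varphi_{\mathcal C,R}$. By (R1), the inputs of the other players are now fixed. So the only remaining constraint that $\bpi$ imposes is $\x^j_{\overline{T_j}}\in A$, and $\w_{\bB}$ has density $\varphi$.

A coordinate $i\in\bB$ with $\bo_i\ne j$ is flagged. Given $\bo$, its entry $\w_i$ is therefore still uniform and independent of the other entries, so it does not matter whether we use $z_i$ or $z'_i$ there. It follows that $\y^{j-1}_{\bB}$ has density $y\mapsto\varphi(z-y)$, and $\y^j_{\bB}$ has density $y\mapsto\varphi(z'-y)$.

Now condition only on $(\bS,\bW)$, which determines $\varphi$ and whether player $j$ is good. If she is good, the difference of the two densities has $L^2$ norm
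$$
\Big(\sum_\gamma|\widehat\varphi(\gamma)|^2\Delta(\gamma)\Big)^{1/2}\le\Big(128\sum_\gamma\nu_j(\gamma)\Delta(\gamma)^2\Big)^{1/4}\le\Big(512N\sum_\gamma\nu_{\bpi}(\gamma)\Delta(\gamma)\Big)^{1/4}.
$$
Here we used Cauchy--Schwarz with \eqref{eq:flat}, and then $\nu_j\le N\nu_{\bpi}$. This norm bounds the conditional total variation distance. By Jensen's inequality and \eqref{eq:delta}, the right hand side has mean at most $\zeta$. Adding \eqref{eq:good} proves the claim.
\end{proof}

The referee's view is a function of $\bS$ and $\y^0=\z-\w$. By \Cref{cl:hybrid}, if we give her $\y^N=\z'-\w$ instead, she still outputs $f(\z)$ with probability at least $q-3N\zeta=q-\eta$. Given $\bS$, the vector $\y^N$ is independent of $\z$. So the sketch can sample it and run the referee. \qed

\section{Sketching above the threshold}\label{sec:upper}
We now prove \Cref{thm:upper}. It is enough to reach success probability $q-5\eta$ for $\eta\le1/5$, and then rescale $\eta$. We may assume that $n\ge16/(\eps^2\eta)$, since otherwise the identity map is a small enough sketch. By the minimax theorem, it suffices to find a sketch for each fixed distribution $D$ on the domain of $f$.

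\subsection{The stream}
We use the parameters
\begin{gather*}
r=c+\lceil\log(1/\eta)\rceil,\qquad\beta=\frac\eps{2r},\qquad k=12(c+2),\qquad d=\lceil k/\beta\rceil,\qquad\delta=\frac\eta{16d^2},\\
d'=d+\lceil(k\log p+r+2)/\delta\rceil,\qquad k'=k+\lceil d'k\log p\rceil,\qquad c'=c+k'\lceil\log p\rceil.
\end{gather*}
Both $c'$ and $1/\delta$ are $(cp/(\eps\eta))^{O(1)}$. Let $N$ be given by \Cref{thm:noisy} for $c',p,\delta,\eta$.

Sample $\z,\x,\x^1,\ldots,\x^N$ as in \Cref{sec:noisy}. Sample $\bxi_1,\ldots,\bxi_r\sim\cN_\beta$ independently, and let $\bxi$ be their sum. To \emph{insert} a vector is to present its nonzero coordinates in increasing order. Our stream inserts
$$
\bxi_1,\ \ldots,\ \bxi_r,\quad\x^1,\ \ldots,\ \x^N,\quad\z-\bxi-\x.
$$
Its sum is $\z$ and its length is $\sum_l|\bxi_l|+|\x|+|\z-\bxi-\x|$. Each of these three terms is binomial, since $\x$ and $\z-\bxi-\x$ are uniform. So the length has mean at most $(2-2/p+\eps/2)n$ and standard deviation at most $2\sqrt n$. It exceeds $(2-2/p+\eps)n$ with probability at most $16/(\eps^2n)\le\eta$. We may therefore fix a deterministic automaton which outputs $f(\z)$ with probability at least $q-\eta$.

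As in~\cite{HLY19}, we next fix a transcript. Consider the sequence of states after $\bxi_1,\ldots,\bxi_r$. Sequences of probability less than $\eta2^{-cr}$ have total probability at most $\eta$. So some sequence has probability at least $\eta2^{-cr}\ge2^{-(c+1)r}$ and conditional success probability at least $q-2\eta$. We condition on it from now on. The vectors $\bxi_l$ remain independent, and $\bxi_l$ has the law $\cN_\beta$ conditioned on an event of probability $\alpha_l$, where $\prod_l\alpha_l\ge2^{-(c+1)r}$. Let $\m$ be the state after $\x^N$. Then $\z$, $\bxi$ and $(\x,\m)$ are independent.

\subsection{Proof of \Cref{thm:upper}}
The first step is a version of Chang's lemma~\cite{C02} for sparse noise, proved by the usual Riesz product argument.

\begin{claim}\label{cl:chang}
There is a subgroup $U\le\Z_p^n$ with at most $k$ generators such that $|\E\chi_\gamma(\bxi)|\le2^{-r}$ for every $\gamma$ at Hamming distance more than $d$ from $U$.
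\end{claim}

\begin{proof}
If not, we can greedily choose $\gamma_1,\ldots,\gamma_k$ with $|\E\chi_{\gamma_i}(\bxi)|>2^{-r}$, each at distance more than $d$ from the group generated by the previous ones. Put $\rho_{l,i}=|\E\chi_{\gamma_i}(\bxi_l)|$. By the AM--GM inequality, $\frac1r\sum_l\rho_{l,i}>1/2$ for every $i$. Choose complex numbers $\omega_{l,i}$ of modulus $1/4$ with $\omega_{l,i}\E\chi_{\gamma_i}(\bxi_l)=\rho_{l,i}/4$, and let
$$
P_l=\prod_{i=1}^k\big(1+\operatorname{Re}(\omega_{l,i}\chi_{\gamma_i})\big)>0.
$$
Every non-empty signed sum of distinct $\gamma_i$ has weight more than $d$. Expanding the product, the mean of $P_l$ under $\cN_\beta$ is at most $1+2^k(1-\beta)^d\le2$. Hence $\E P_l(\bxi_l)\le2/\alpha_l$. Using Jensen's inequality, and $\ln(1+s)\ge s-s^2$ for $|s|\le1/4$, we get
$$
\ln(2/\alpha_l)\ge\E\ln P_l(\bxi_l)\ge\sum_{i=1}^k\Big(\frac{\rho_{l,i}}4-\frac1{16}\Big).
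$$
Averaging over $l$ gives $(c+2)\ln2>k/16$, which contradicts the choice of $k$.
\end{proof}

Call $\gamma$ \emph{near} if it is within distance $d$ of $U$, and \emph{far} otherwise. From here on we write output bits as $\pm1$. Let $g_m(y)$ be the output of the automaton when it starts in state $m$ and $y$ is inserted. Define
$$
\Phi(v)=\E\big[f(\z)\,g_{\m}(\z-\bxi-\x+v)\big].
$$
Then $|\Phi|\le1$ and $\Phi(0)\ge2(q-2\eta)-1$. With $a_m(x)=\Pr[\m=m\mid\x=x]$, independence gives
$$
\widehat\Phi(\gamma)=\E[f(\z)\chi_\gamma(\z)]\cdot\E[\chi_\gamma(-\bxi)]\cdot\sum_m\widehat{g_m}(\gamma)\,\widehat{a_m}(\gamma).
$$
For each $m$ we have $\sum_\gamma|\widehat{g_m}(\gamma)\widehat{a_m}(\gamma)|\le1$, by Cauchy--Schwarz and Parseval's identity. Therefore
\begin{equation}\label{eq:wiener}
\sum_\gamma|\widehat\Phi(\gamma)|\le2^c,\qquad\sum_{\gamma\text{ far}}|\widehat\Phi(\gamma)|\le2^{c-r}\le\eta.
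\end{equation}

\paragraph{Noise which preserves the characters in $U$.}
We first remove the light vectors of $U$. For $J\subseteq[n]$, let $U'$ be the group obtained from $U$ by zeroing the coordinates in $J$. Start with $J=\emptyset$. While $U'$ has a nonzero vector of weight at most $d'$, add its support to $J$. Each step at least halves $|U'|$, and $|U|\le p^k$. So we end with $|J|\le d'k\log p$, and every nonzero vector of $U'$ has weight more than $d'$. Let $\Lambda v$ list $v_J$ and the inner products of $v$ with the generators of $U$. It has at most $k'$ entries.

For $v\in\Z_p^n$, define a random vector $\Cor(v)$ as follows. It equals $v$ on $J$. Outside $J$ it is drawn from $\cN_\delta$, conditioned on $\Lambda\Cor(v)=\Lambda v$. Its law depends only on $\Lambda v$.

\begin{claim}\label{cl:free}
If $\bv\sim\cN_\delta$ then $\E\,\Phi(\bv-\Cor(\bv))\ge\Phi(0)-4\eta$.
\end{claim}

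\begin{proof}
For each near $\gamma$, subtract a closest element of $U$ and zero the coordinates in $J$. Call the result $\gamma'$. Then $|\gamma'|\le d$, and $\chi_\gamma=\chi_{\gamma'}$ on the kernel of $\Lambda$. Expanding the condition $\Lambda\Cor(v)=\Lambda v$ in characters gives
$$
\E\,\chi_{\gamma'}(\Cor(v))=\frac{\sum_{u\in U'}\chi_u(-v)(1-\delta)^{|\gamma'+u|}}{\sum_{u\in U'}\chi_u(-v)(1-\delta)^{|u|}}.
$$
In both sums, the terms with $u\ne0$ contribute at most $p^k(1-\delta)^{d'-d}\le2^{-r-2}$ in absolute value. So the ratio is within $2^{-r}$ of $(1-\delta)^{|\gamma'|}$, for every $v$.

Consider the real polynomial
$$
P(\tau)=\operatorname{Re}\sum_{\gamma\text{ near}}\widehat\Phi(\gamma)\,\tau^{|\gamma'|},
$$
which has degree at most $d$. By \eqref{eq:wiener}, $|\Phi(0)-P(1)|\le\eta$. Also, for every $s\in[0,1]$ and $\bv_s\sim\cN_s$, the vector $\bv_s-\Cor(\bv_s)$ lies in the kernel of $\Lambda$, and so
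\begin{equation}\label{eq:poly}
\big|\E\,\Phi(\bv_s-\Cor(\bv_s))-P((1-s)(1-\delta))\big|\le2^{c-r}+\eta\le2\eta.
\end{equation}
In particular $|P|\le2$ on $[0,1-\delta]$. Let $M=\max_{[0,1]}|P|$. Markov's inequality for polynomials states that $|P'|\le2d^2M$ on $[0,1]$. Hence $M\le2+2d^2\delta M$, and so $M\le4$. It follows that $|P(1)-P((1-\delta)^2)|\le16d^2\delta=\eta$. Now apply \eqref{eq:poly} with $s=\delta$.
\end{proof}

\paragraph{The noisy protocol.}
Let $\bv\sim\cN_\delta$ and $\y=\z-\x+\bv$, which is the vector $\z-\w$ of \Cref{sec:noisy}. By \Cref{cl:free},
$$
\Pr\big[g_{\m}(\y-\bxi-\Cor(\bv))=f(\z)\big]\ge q-4\eta.
$$
A noisy protocol of cost $c'$ can produce this output. The players run the automaton from the fixed state reached after $\bxi_r$. Player $j$ passes on its state together with $\Lambda(\x^1+\cdots+\x^j)$. The referee thus knows $\m$, $\Lambda\x$, $\Lambda\z$ and $\y$. She computes $\Lambda\bv=\Lambda\y-\Lambda\z+\Lambda\x$, which lets her sample $\Cor(\bv)$, and she samples $\bxi$ by herself.

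By \Cref{thm:noisy}, there is a linear sketch of dimension $(c'p/(\delta\eta))^{O(1)}=(cp/(\eps\eta))^{O(1)}$ which outputs $f(\z)$ with probability at least $q-5\eta$ for $\z\sim D$. The dimension bound does not depend on $D$, and \Cref{thm:upper} follows. \qed

\end{document}
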